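# Quantitative Fairness Games and the Theory of Real Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player games on finite colored graphs in which a quantitative fairness guarantee may depend on quantitative assumptions. An atomic requirement asks that a rational linear combination of the numbers of occurrences of the colors either *(i)* stays bounded or *(ii)* grows sublinearly. We show that deciding the winner for an arbitrary Boolean combination of requirements of type *(i)* is complete for alternating exponential time with polynomially many alternations. The problem is therefore polynomial-time equivalent to the first-order theory of real addition. Type *(ii)* covers balance and prescribed rational frequencies. For this type we prove the same result for nested chains of assumptions and guarantees, and we show that chains of any fixed depth $d$ give a $\Pi^p_d$-complete problem.

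## 1 Introduction

A finite-state concurrent system can be drawn as a graph in which the color of an edge names the job that makes a step. Classical fairness asks that every color recur forever, but it does not say how the steps are shared. Bianco, Faella, Mogavero, and Murano [2] studied three quantitative refinements: bounded differences between the colors, equal asymptotic frequencies, and prescribed asymptotic frequencies. For each of them, they proved that it is Co-NP-complete to decide whether a scheduler (player 0) can enforce the property against the nondeterminism of the jobs (player 1).

These goals are unconditional. A scheduler, however, can often promise fairness only if the jobs behave fairly themselves, for instance by not holding a resource for longer and longer periods. The qualitative theory expresses such promises by Boolean combinations of conditions of the form "color $a$ occurs infinitely often". The resulting games are PSPACE-complete [12].

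On the quantitative side, conjunctions are well understood. They include multi-dimensional energy and mean-payoff games [6, 17] and bounding games [7, 13]. Negation is a serious obstacle. Velner proved that games with Boolean combinations of mean-payoff thresholds are undecidable [16]. Energy games in which both players have several resources with given bounds are undecidable too [14]. Boolean combinations of boundedness conditions can be handled by logical methods when the counters are never decremented [4], but a difference between two colors moves in both directions.

In this paper we determine the exact complexity of conditional quantitative fairness in two settings. For *arbitrary Boolean combinations of bounded-difference requirements*, deciding the winner is complete for AEXP(poly), that is, alternating exponential time with polynomially many alternations (Theorem 3). This is the complexity of the first-order theory of $(\mathbb R,+,<,1)$ [1, 9]. In particular, the problem is NEXPTIME-hard and lies in EXPSPACE. For *nested chains of frequency assumptions and guarantees*, with rational frequencies, the problem is again AEXP(poly)-complete, and it is $\Pi^p_d$-complete for chains of fixed depth $d$ (Theorem 4). The balance and rational frequency games of [2] lie at depth 1, and a single assume-guarantee pair lies at depth 2.

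The upper bound in [2] rests on memoryless strategies for player 1, which are no longer available. Instead, we replace each requirement by a *price*, chosen by the player who wants the requirement to fail. Alternation between assumptions and guarantees then becomes alternation of quantifiers over prices. For conjunctions, this idea goes back to Blackwell [3], and it underlies hyperplane separation [6] and perfect half space games [7]. Our task is to make it work repeatedly and for both players. For boundedness this calls for prices with several orders of infinitesimals.

**Overview.** Section 2 fixes notation and recalls the results that we use. Section 3 introduces conditional goals and settles the bounded-difference case. Section 4 treats nested frequency goals. Section 5 discusses what remains open.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. A *$k$-colored arena* $H$ has a finite set of nodes $V=V_0\uplus V_1$ and a finite set of edges, each with a color in $[k]$. Every node has an outgoing edge, and at a node of $V_p$ player $p$ chooses the next edge. We write $\rho^{\le n}$ for the prefix of length $n$ of a path $\rho$.

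It is convenient to let each edge be either *live* or a *$p$-exit*, for $p\in\{0,1\}$. Traversing a $p$-exit ends the play with a win for player $p$. Input arenas have only live edges. A *marking* of $H$ is obtained by turning some live edges into exits, which we call its *new* exits. For $S\subseteq V$, the marking $H|_pS$ turns every live edge with target outside $S$ into an exit for the opponent of $p$.

Let $\Gamma$ be a nontrivial divisible ordered abelian group. A *weight* is a vector $w\in\Gamma^k$. An edge $e$ of color $a$ has weight $w(e)=w_a$, and $w(\rho)$ is the sum of the weights along $\rho$. We write $\mathbf 1$ for the all-ones vector, $e_a$ for the unit vectors, and $\|w\|$ for the maximum norm of a real weight. A *counter* is a weight in $\mathbb Q^k$, written in binary.

We use the positional determinacy of mean-payoff games in the following form.

**Theorem 1 ([8]).** *Let $V$ be finite. Suppose that each $v\in V$ has a finite set of plans, and that each plan has a finite set of outcomes $(a,v')\in\Gamma\times V$. These sets may be empty. Then there are a partition $V=U_0\uplus U_1$ and a map $g:V\to\Gamma$ such that:*

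1. *each $v\in U_0$ has a plan all of whose outcomes satisfy $v'\in U_0$ and $a+g(v')<g(v)$;*
2. *each plan of each $v\in U_1$ has an outcome with $v'\in U_1$ and $a+g(v')\ge g(v)$.*

For $\Gamma=\mathbb Q$, the set $U_0$ consists of the nodes of negative value, where a player who cannot move loses. The statement transfers to every $\Gamma$, because all nontrivial divisible ordered abelian groups have the same first-order theory.

**Theorem 2.**

1. *([9]) Consider a sentence built from linear inequalities with $B$-bit integer coefficients, with at most $n$ nested real quantifiers. Its truth is unchanged if the quantifiers at depth $i$ are restricted to rationals of $\beta_i$ bits, for explicit bounds $\beta_i\le 2^{O(n)}B$.*
2. *([15]) For fixed $d\ge1$, the truth of $\Pi_d$ sentences of linear real arithmetic is in $\Pi^p_d$.*
3. *([11, Proposition 2.3 and Lemma 3.10]) Truth is AEXP(poly)-complete for prenex propositional sentences with quantifiers over Boolean functions, where functions are applied only to propositional variables.*

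The bounds in item 1 do not depend on the number of inequalities. Indeed, eliminating a quantifier multiplies the bit length of the coefficients by a constant, and a witness can be taken to be a midpoint of two roots or a root plus or minus 1.

We also use two standard facts on ultrapowers by a non-principal ultrafilter on $\mathbb N$ [5]. The ultrapower is an elementary extension. It is also $\aleph_1$-saturated, so if an increasing sequence of definable sets covers a definable set, then one of its members does.

## 3 Colored Games with Conditional Goals

For a counter $x$, an infinite path $\rho$ satisfies

$$\mathrm{Bd}(x)\ \text{ if }\ \sup_n|x(\rho^{\le n})|<\infty,\qquad\qquad \mathrm{Bal}(x)\ \text{ if }\ \lim_n x(\rho^{\le n})/n=0 .$$

We then say that $x$ is *bounded* or *balanced*, respectively. The bounded goal of [2] is the conjunction of all $\mathrm{Bd}(e_a-e_b)$. For rational $f$, the frequency-$f$ goal is the conjunction of all $\mathrm{Bal}(e_a-f_a\mathbf 1)$. Classical fairness for color $a$ is $\neg\mathrm{Bd}(e_a)$. We study the following goals for player 0.

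1. A *Boolean bounded goal* is a Boolean formula over atoms $\mathrm{Bd}(x_1),\dots,\mathrm{Bd}(x_m)$.
2. A *nested frequency goal* is a list of counters $x_1,\dots,x_m$, each owned by a player, the last one by player 0. The owner of the first unbalanced counter in the list loses. If all are balanced, player 0 wins. The *depth* is the number of maximal runs of counters with the same owner.

Nested goals of depth 1, 2, and 3 have the forms $G$, $\;A\to G$, and $G\wedge(A\to G')$, where $A,G,G'$ are conjunctions of atoms. *Nested bounded goals* are defined in the same way and are special Boolean bounded goals. Rescaling a counter changes nothing, so in this section all counters are integral.

### 3.1 A Scheduling Example

A job pushes items on a stack and then pops items, and it cannot be pre-empted. Between its turns, the scheduler may run a second job for as long as it likes. The arena is a cycle $s\to u\to u'\to s$ whose edges have a neutral color. Node $s$ belongs to player 0 and has a loop of color $b$, a step of the second job. Nodes $u$ and $u'$ belong to player 1 and have loops of colors $a$ (push) and $c$ (pop).

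The scheduler cannot enforce $\mathrm{Bd}(e_a-e_b)$, since the first job may push forever. It can enforce

$$\mathrm{Bd}(e_a-e_c)\to\mathrm{Bd}(e_a-e_b)$$

by looping at $s$ until $b$ has caught up with $a$. This works because the assumption bounds the lengths of the bursts of $a$.

No strategy with finitely many memory states wins. With $M$ states, the scheduler loops at $s$ either fewer than $M$ times or forever, so it loses against bursts of $M$ pushes followed by $M$ pops. Exchanging the players and negating the goal shows that player 1 may need infinite memory as well.

### 3.2 Protocols

A *protocol* is a set of rules that turns every $k$-colored arena into a game, possibly with auxiliary moves and draws. Exits keep their meaning. Protocols are built, with finite depth, as follows.

- In $\top$ player 0 wins all infinite plays. In $\bot$ player 1 does.
- The *layer* $[w]\Omega$ is played like $\Omega$. Let $s_n=w(\rho^{\le n})$. If $(s_n)$ takes finitely many values, $\Omega$ decides the play. If $(s_n)$ has no infinite non-decreasing subsequence, player 0 wins. If it has no infinite non-increasing subsequence, player 1 wins. These cases are exclusive, and all other plays are draws.
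- In the *choice* $\bigwedge_{i\in I}\Omega_i$, where $I\neq\emptyset$, player 1 names an index $i$ and $\Omega_i$ starts. After each edge, before any further move inside $\Omega_i$, he may *restart*: he names an index again, and that protocol starts afresh at the current node. He loses if he restarts infinitely often. Otherwise, the last protocol started decides the play.
- The choice $\bigvee_{i\in I}\Omega_i$ is the same, with player 0 choosing.

Let $\Omega(H)$ be the set of nodes from which player 0 can force a win. We write $\Omega\sqsubseteq\Omega'$ if $\Omega(H)\subseteq\Omega'(H)$ for all $H$, and $\Omega\equiv\Omega'$ if equality always holds. The same notation applies to goals.

Two observations will be used often. First, a player who wins $\Omega$ from $v$ can also win any unfinished play of $\Omega$ that has reached $v$. He restarts his outermost choice, if he has one, treats the opponent's choices above it as opening moves, and follows his winning strategy. We say that he *renews* his strategy. Second, if $w$ and $w'$ agree on all live cycles, their sums differ by a sequence with finitely many values, so $[w]\Omega$ and $[w']\Omega$ are the same game.

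Let $h:S\to\Gamma$, where $S\subseteq V$, and fix a player $p$. Outside $S$, put $h=+\infty$ if $p=0$ and $h=-\infty$ if $p=1$. In the marking $H[w,h]$, a live edge $e$ from $u\in S$ to $v$ becomes a 0-exit if $w(e)+h(v)<h(u)$ and a 1-exit if $w(e)+h(v)>h(u)$. It stays live in case of equality. Live edges with source outside $S$ become arbitrary exits. Thus $w$ vanishes on all live cycles of $H[w,h]$. We call $h$ a *$p$-certificate* for $[w]\Omega$ if player $p$ wins $\Omega$ in $H[w,h]$ from every node of $S$.

**Lemma 1.** *Every protocol is determined: from each node, one of the players can force a win. Moreover:*

1. *$(\bigwedge_i\Omega_i)(H)$ is the largest $S$ such that $S\subseteq\Omega_i(H|_0S)$ for all $i$. It is the limit of $S_0=V$, $\;S_{t+1}=S_t\cap\bigcap_i\Omega_i(H|_0S_t)$. The symmetric statement holds for $\bigvee$ and player 1.*
2. *The set from which player $p$ wins $[w]\Omega$ is the largest domain of a $p$-certificate.*

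*Proof.* We use induction on the depth. The protocols $\top$ and $\bot$ are safety and reachability games.

(1) Suppose that $S\subseteq\Omega_i(H|_0S)$ for all $i$. Player 0 wins from $S$ by answering each restart with a winning strategy in $H|_0S$. The limit of the sets $S_t$ has this property. From a node of $S_t\setminus S_{t+1}$, player 1 names an $i$ for which he wins $\Omega_i$ in $H|_0S_t$, and he restarts if the play leaves $S_t$. Since $t$ then decreases, he restarts at most $|V|$ times and wins.

(2) Given a 0-certificate, player 0 follows a winning strategy for $\Omega$ in $H[w,h]$ and renews it after each new exit. If $v_n$ is the node reached after $n$ edges, then $s_n+h(v_n)$ never increases. If it decreases infinitely often, every infinite subsequence of $(s_n)$ contains a decrease, because it visits some node infinitely often. Otherwise, $(s_n)$ takes finitely many values and player 0 wins $\Omega$. The case of player 1 is symmetric. It remains to find two certificates whose domains cover $V$.

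A *plan* at $v$ is a marking $P$ of $H$ such that $v\in\Omega(P)$ and $w$ vanishes on all live cycles of $P$. Its *outcomes* are the pairs $(w(\pi),v')$, where $\pi$ is a path from $v$ to $v'$ consisting of live edges of $P$ followed by a new 0-exit. There are finitely many outcomes. Let $U_0,U_1,g$ be given by Theorem 1.

The restriction of $g$ to $U_1$ is a 1-certificate. Otherwise, the marking that it defines would be a plan at some $v\in U_1$, and each outcome would either leave $U_1$ or satisfy $a+g(v')<g(v)$.

For $v\in U_0$, let $P_v$ be the plan given by Theorem 1. Define $h(u)$ as the minimum of $g(v)-w(\pi)$ over all $v\in U_0$ with $u\in\Omega(P_v)$ and all live paths $\pi$ of $P_v$ from $v$ to $u$. The minimum is over finitely many values, and $h\le g$ on $U_0$.

From $u$, let player 0 take a minimizing pair $(v,\pi)$ and follow his winning strategy in $P_v$. Consider the next edge $e$, with target $u'$. If $e$ is a new 0-exit of $P_v$, then $w(e)+h(u')\le w(e)+g(u')<h(u)$. If $e$ is live in $P_v$, then $u'\in\Omega(P_v)$, so $w(e)+h(u')\le h(u)$. In case of equality, $(v,\pi e)$ is minimizing for $u'$ and the argument repeats. Hence player 0 wins $\Omega$ in $H[w,h]$, and $h$ is a 0-certificate whose domain contains $U_0$. ∎

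In particular, layers and choices are monotone with respect to $\sqsubseteq$.

### 3.3 AEXP(poly) Membership

Prices will range over the following ordered fields. Let $K_0=\mathbb R$. Given $K_j$ with distinguished subsets $\mathfrak m_1,\dots,\mathfrak m_j$, let $K_{j+1}$ be an ultrapower of this structure. Let $\mathfrak m_{j+1}$ be the set of its *infinitesimals*, the elements $a$ with $|a|<1/n$ for all integers $n\ge1$. In $K_m$ we have

$$\{0\}=\mathfrak m_0\subsetneq\mathfrak m_1\subsetneq\dots\subsetneq\mathfrak m_m ,$$

where strictness is witnessed at each stage by the sequence $(1/n)_n$. Each $\mathfrak m_i$ is a convex subgroup, it is closed under square roots of positive elements, and its complement is closed under multiplication. These properties hold for infinitesimals and are preserved by ultrapowers.

If $C$ is a proper convex subgroup of an ordered field $K$ and $w\in K^k$, we write $w/C$ for the induced weight with values in $K/C$. An *expression* describes a map from protocols to protocols. It is built from layers $[w/C]$ by composition, by finite choices, and by choices over one or two variables that range over the field. In a layer, $w$ is an affine function of the variables in scope with integer coefficients. The subgroup $C$ is a possibly empty sum of terms $\varepsilon\mathfrak m_i$, where $\varepsilon$ is a variable in scope.

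**Lemma 2.** *Every Boolean bounded goal $W$ with $m$ counters is determined. One can construct in exponential time an expression $E$ such that $W\equiv E\bot$ over $K_m$. Its choices are nested at most $2m$ deep, and its coefficients have polynomial bit length.*

The proof is given in Section 3.5.

**Lemma 3.** *Deciding whether player 0 wins a game with a Boolean bounded goal is in AEXP(poly).*

*Proof.* Fix the arena $H$. A *table* assigns a set of nodes to each marking of $H$, so it has exponential size. By Lemma 1, the table of $E\Omega$ is a function $E(T)$ of the table $T$ of $\Omega$. For layers we define this function by 0-certificates. An alternating machine verifies a claim $E(T)=T'$ as follows.

- For a composition of any number of factors, it guesses all intermediate tables and universally selects one factor to verify.
- For $\bigwedge_aE_a$, it guesses the pointwise intersection $I$ of the tables $E_a(T)$ and checks that Lemma 1(1) produces $T'$ from $I$. It then checks that $I\subseteq E_a(T)$ for all $a$, and that each entry missing from $I$ is missing from some $E_a(T)$. Each time, it guesses $E_a(T)$ and verifies the guess recursively. The case of $\bigvee$ is symmetric.
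- For a layer, it universally selects an entry and verifies it by quantifying over the domain and the values of a certificate.

This takes $O(m)$ alternations. Each branch quantifies at most $n=2m+|V|$ field elements. They are used only in tests $\lambda>0$ and $\lambda\in\varepsilon\mathfrak m_i$, where $\lambda$ is an affine form with integer coefficients of polynomial bit length.

We now replace field elements by real vectors. The elements chosen so far are written as real linear combinations of positive elements $b_1,\dots,b_r$, one of which is 1, with $b_{l+1}/b_l\in\mathfrak m_m$. The *label* of the $l$-th gap is the least $i$ with $b_{l+1}/b_l\in\mathfrak m_i$. The machine stores only the coordinates and the labels. These determine all tests. Indeed, the sign and the order of magnitude of an element are given by its first nonzero coordinate. Also, for $l<l'$ we have $b_{l'}/b_l\in\mathfrak m_i$ iff some label between the two is at most $i$.

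Given a new element, we subtract a real multiple of $b_l$ whenever the remainder has the same order of magnitude as $b_l$, so as to lower that order. We end with zero or with an element of a new order of magnitude, whose absolute value is inserted in the list. An insertion at either end creates one label. An insertion in a gap with label $i$ creates labels $i',i''$ with $\min(i',i'')=i$.

Conversely, every such pattern can be realized. Fix positive elements $\delta_j\in\mathfrak m_j\setminus\mathfrak m_{j-1}$. In a gap, insert $\sqrt{b_lb_{l+1}}$ if $i'=i''$, insert $b_l\delta_{i'}$ if $i'>i$, and insert $b_{l+1}/\delta_{i''}$ if $i''>i$. At the ends, insert $b_1/\delta_j$ or $b_r\delta_j$.

Hence each field quantifier amounts to a finite choice and at most $n+1$ real quantifiers, and all tests are linear in the coordinates. By Theorem 2(1), rationals of exponential bit length suffice. ∎

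### 3.4 AEXP(poly) Hardness

A *positive sentence* has the form $Q_m\theta_m\cdots Q_1\theta_1\,\psi$, where the quantifiers range over $[-3,3]$. The formula $\psi$ is built by $\wedge$ and $\vee$ from inequalities $a_0+\sum_ja_j\theta_j\le0$ with integer coefficients written in unary.

**Lemma 4.** *The truth of positive sentences is AEXP(poly)-hard. It is $\Pi^p_d$-hard for sentences with $d$ quantifier blocks, the outermost being universal.*

*Proof.* Let $g(t)=\max(-3,\,3|t|-6)$. This map sends $[-3,3]$ into itself, and it sends both $[-3,-1]$ and $[1,3]$ onto $[-3,3]$. Let $t$ encode the Boolean function that is true at the argument with binary value $l$ iff $g^l(t)\ge0$. By taking preimages, we see that every Boolean function has a *clean* code, for which $|g^l(t)|\ge1$ at all its arguments.

The graph of $g$ has a positive definition $G_0(s,t)$. A positive version of the abbreviation trick of [10] defines the graph of $g^{2^{l+1}}$:

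$$G_{l+1}(s,t):\quad\exists z\,\forall b\,\exists s',t'\ \Big(G_l(s',t')\wedge\big((b\le0\wedge s'=s\wedge t'=z)\vee(b\ge0\wedge s'=z\wedge t'=t)\big)\Big).$$

Take a sentence as in Theorem 2(3), with its matrix in negation normal form. Replace each function or propositional variable $f$ by a real variable $\theta_f$. Let $\mathrm{pos}_f(t)$ and $\mathrm{neg}_f(t)$ be $t\ge1$ and $t\le-1$ if $f$ is existential. Let them be $t\ge0$ and $t\le0$ if $f$ is universal. Translate the literal $f(p_1,\dots,p_n)$ as

$$\exists t_0,\dots,t_n\Big(t_0=\theta_f\wedge\mathrm{pos}_f(t_n)\wedge\bigwedge_{l=1}^n\big((\mathrm{neg}_{p_l}(\theta_{p_l})\wedge t_l=t_{l-1})\vee(\mathrm{pos}_{p_l}(\theta_{p_l})\wedge G_{l-1}(t_{l-1},t_l))\big)\Big).$$

For a negated literal, use $\mathrm{neg}_f(t_n)$ in place of $\mathrm{pos}_f(t_n)$.

If all existential variables have clean codes, every true literal has a true translation. If all universal variables have clean codes, every false literal has a false translation. So the winner of the original evaluation game wins the new one by playing clean codes. It remains to put the translation in prenex form. For an ordinary quantified Boolean formula no auxiliary quantifiers are needed, which gives the second claim. ∎

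**Lemma 5.** *From a positive sentence one can construct in polynomial time a game with a nested bounded goal that player 0 wins iff the sentence is true. Every counter is the difference of two colors.*

*Proof.* The list of counters is $z,x_1,\dots,x_m,y$. Player 0 owns $y$ and the $x_j$ with $Q_j=\forall$, and player 1 owns the others. We describe moves by their effects on the counters. Each move is then expanded into a path, using two colors per counter and a neutral color. A *round* has four phases.

1. Player 0 makes any number of *repairs*. Each adds $\pm1$ to one of his $x_j$ and adds 3 to $y$.
2. Player 1 makes any number of repairs. Each adds $\pm1$ to one of his $x_j$ and subtracts 3 from $y$.
3. The counter $z$ is incremented. Player 1 may *pay*, which subtracts 1 from $y$ and lets him decrement $z$ any number of times.
4. The players descend the syntax tree of $\psi$, with player 0 choosing at $\vee$ and player 1 at $\wedge$. The leaf $a_0+\sum_j a_j\theta_j\le0$ adds $a_0$ to $y$ and $a_j$ to each $x_j$.

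In addition, after every move player 0 may increment $y$ any number of times.

Let $\mathrm{val}(\theta)$ be the value of the syntax tree when $\vee$ is read as minimum, $\wedge$ as maximum, and a leaf as $a_0+\sum_j a_j\theta_j$. Let $\nu$ be obtained from $\mathrm{val}$ by reading $\forall$ as maximum and $\exists$ as minimum. These extrema are attained, so the sentence is true iff $\nu\le0$.

*(If.)* Suppose that $\nu\le0$. We describe a strategy for player 0 with a parameter $\eta\in(0,1]$. Below, $i$ ranges over his indices in $[m]$ and $l$ over those of the opponent. Let $M_l$ be the largest value of $|x_l|$ so far, and put

$$L_i=\Big\lceil\Big(1+\sum_{l<i}M_l\Big)/\eta\Big\rceil,\qquad N_i=\lceil L_i/\eta\rceil .$$

Let $f_i$ be a convex function whose derivative $f_i'(c)$ is $3c/N_i$, truncated to $[-3,3]$. Player 0 makes just enough repairs to bring each $x_i$ into $[-N_i,N_i]$. Once every $L_i$ rounds, he sets $\theta_i=f_i'(x_i)$. He always takes $\theta_l$ to be an optimal answer to $\theta_{l+1},\dots,\theta_m$, so that $\mathrm{val}(\theta)\le\nu$. In phase 4 he plays optimally for $\theta$.

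Assume that $\eta$ and all $M_l$ have stabilized, and that every $\theta_i$ has been set since. Consider

$$\Psi=y+\sum_if_i(x_i)+\sum_l\theta_lx_l .$$

No repair increases $\Psi$. Between two updates of $\theta_i$, the counter $x_i$ moves by $O(L_i)$, so $f'_i(x_i)$ stays within $O(\eta)$ of $\theta_i$. Phase 4 therefore increases $\Psi$ by at most $\nu+O(\eta)$. An update of $\theta_i$ affects only the $\theta_l$ with $l<i$, so it changes $\Psi$ by at most $6\sum_{l<i}M_l\le6\eta L_i$. Finally, $\Psi-y$ is bounded. Apart from payments and voluntary increments, $y$ thus rises over any stretch of $n$ rounds by at most

$$(\nu+\kappa\eta)\,n+O(1),$$

where $\kappa\ge1$ depends only on the sentence.

Player 0 takes $\eta=1/(\kappa(2M+1))$, where $M$ is the largest value of $|z|$ so far. He increments $y$ voluntarily exactly when it is negative. Each $x_i$ is then bounded, provided that $z$ and the $x_l$ with $l<i$ are bounded. If all counters of player 1 are bounded, there is a payment in every $2M+1$ consecutive rounds, so $y$ is bounded too. Hence player 0 wins.

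*(Only if.)* Suppose that $\nu>0$. Player 1 uses the symmetric strategy for his own indices $i$, with $\theta_i=-f_i'(x_i)$, with $-f_i$ in place of $f_i$ in $\Psi$, and with a fixed $\eta\le\nu/(2\kappa)$. He pays once every $\lceil4/\nu\rceil$ rounds and then resets $z$. Each of his counters is bounded, provided that the earlier counters of player 0 are. If all the $x_j$ of player 0 are bounded, then $y\to+\infty$. Indeed, either $y$ gains at least $\nu/4$ per round on average, or player 0 stays in one round forever and each of his moves raises $y$. Hence player 1 wins. ∎

Lemmas 3, 4, and 5 give our first main result.

**Theorem 3.** *Deciding whether player 0 wins a colored game with a Boolean bounded goal is AEXP(poly)-complete. Hardness holds already for nested goals whose counters are differences of two colors.*

### 3.5 Proof of Lemma 2

The *box* $H^{x,N}$ has nodes $(v,c)$, where $v\in V$ and $c$ is an integer with $|c|\le N$. A live edge $e$ of $H$ adds $x(e)$ to $c$, and it becomes a 1-exit if the result is out of range. Exits of $H$ remain exits of the same kind. Define

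$$(\langle x\rangle\Omega)(H)=\{v\;:\;(v,0)\in\Omega(H^{x,N})\text{ for some }N\}.$$

A win for player 0 from any $(v,c)$ in $H^{x,N}$ gives a win from $(v,0)$ in $H^{x,2N}$. Since boxes are finite arenas, $\langle x\rangle$ respects $\equiv$.

We show how to move $\langle x\rangle$ through each protocol constructor. Whenever $\langle x\rangle\Omega$ appears under a constructor below, we assume that it is equivalent to a protocol and identify the two. The final induction guarantees this assumption.

The second item of the next lemma adapts the recursion for Muller games [18].

**Lemma 6.**

1. *$\langle x\rangle\bigvee_i\Omega_i\equiv\bigvee_i\langle x\rangle\Omega_i$.*
2. *Let $W$ be a Boolean bounded goal that is false when all of $x_1,\dots,x_m$ are unbounded. Let $W_j$ be obtained by replacing $\mathrm{Bd}(x_j)$ with true. If all $W_j$ are determined, then $W$ is determined and $W\equiv\bigvee_j\langle x_j\rangle W_j$.*

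*Proof.* Apply Lemma 1(1) to the right-hand sides. From his winning region, player 0 can play in at most $|V|$ phases, each of which follows a winning strategy in some box. In item 1, this keeps $x$ within a fixed bound. In item 2, the last phase of an infinite play satisfies some $\mathrm{Bd}(x_j)\wedge W_j$, and hence $W$.

On the complement $S$, player 1 wins every $\Omega_i$, or every $W_j$, in all the corresponding boxes over $H|_1S$, from all nodes over $S$. In item 1, Lemma 1(1) shows that he wins $\bigvee_i\Omega_i$ from those nodes in every box over $H$.

In item 2, he goes through the indices $j$ cyclically, with larger and larger $N$. In each phase he plays to win against $W_j$ in the box of size $N$ for $x_j$, and he starts the next phase when that box is left. The play stays in $S$. If a phase lasts forever, then $x_j$ is bounded and $W_j$ fails. Otherwise, all counters are unbounded. In both cases $W$ fails. ∎

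**Lemma 7.**

1. *Let $w\in\Gamma^k$, $\theta\in\Gamma$, and $S=(\langle x\rangle[w]\Omega)(H)$. There is $h:S\to\Gamma$, extended by $+\infty$, such that $S\subseteq(\langle x\rangle\Omega)(H[w+\theta x,h])$.*
2. *If $w\in\mathbb R^k$, then $\langle x\rangle[w]\Omega\equiv\bigwedge_{\theta\in\mathbb R}[w+\theta x]\langle x\rangle\Omega$.*

*Proof.* (1) Choose an $N$ that works for all nodes of $S$. Let $g$ be a 0-certificate on the winning region of $[w]\Omega$ in $H^{x,N}$. This region projects onto $S$. Put $h(u)=\min_c\,(g(u,c)-\theta c)$.

From $u$, player 0 takes a minimizing $c$ and follows his winning strategy for $\Omega$ from $(u,c)$ in $H^{x,N}[w,g]$. If the next edge $e$ is live in $H$ and has target $v$, then

$$w(e)+\theta x(e)+h(v)\ \le\ w(e)+g(v,c+x(e))-\theta c\ \le\ g(u,c)-\theta c\ =\ h(u).$$

If equality holds throughout, then $e$ is live in $H^{x,N}[w,g]$ and $c+x(e)$ is minimizing for $v$, so the argument repeats. Thus player 0 wins $\Omega$ in $H[w+\theta x,h]$ while $x$ stays within $2N$.

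(2) The inclusion $\sqsubseteq$ follows from item 1 and Lemma 1. For the converse, let $S$ be the winning region of the right-hand side. For each $\theta$ there is a certificate $h_\theta:S\to\mathbb R$. The markings $P_\theta=H[w+\theta x,h_\theta]$ form a finite set. So there is an $N_0$ such that player 0 wins $\Omega$ in each of them, from all of $S$, while keeping $x$ within $N_0$.

For such a marking $P$, a *$P$-step* is a path from $S$ that uses live edges of $P$, keeps $x$ within $N_0$, and then takes a new 0-exit. It ends in $S$ and changes $x$ by at most $X=N_0+\|x\|$. Since $w+\theta x+h_\theta$ is constant along live edges of $P_\theta$, the endpoints and the $(x,w)$-effects of the $P$-steps form a finite graph on $S$. In the graph of $P_\theta$, every cycle has negative $(w+\theta x)$-weight.

Some marking $P_+$ equals $P_\theta$ for arbitrarily large $\theta$, so its cycles satisfy $x\le0$. Fix $\theta_+>0$ with $P_+=P_{\theta_+}$. Choose $P_-$ and $\theta_-<0$ symmetrically. Cycle means are continuous in $\theta$, so compactness gives an $\eta>0$ with the following property. Each $\theta\in[\theta_-,\theta_+]$ has a marking $P(\theta)$ in our finite set whose cycles have mean $(w+\theta x)$-weight at most $-\eta$, and $P(\theta_\pm)=P_\pm$. Then $L$ consecutive $P(\theta)$-steps have $(w+\theta x)$-weight at most $\kappa-\eta L$, for a constant $\kappa$.

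Let $L=\lceil(\kappa+2)/\eta\rceil$ and $M=(LX)^2$. Let $f$ be a convex function whose derivative $f'(c)$ is $c/M$, truncated to $[\theta_-,\theta_+]$. Player 0 plays in blocks of $L$ steps, renewing his strategy after each step. If $x$ has value $c$ at the start of a block, he uses $P(f'(c))$ throughout that block. Each block changes $w+f(x)$ by at most $\kappa-\eta L+(LX)^2/M\le-1$.

Blocks that start with $c\ge M\theta_+$ use $P_+$, and any sequence of $P_+$-steps raises $x$ by at most $|S|X$. The same holds in the other direction, so $x$ stays within a fixed bound. If there are infinitely many steps, the sums of $w$ therefore tend to $-\infty$. If a step never ends, they take finitely many values and player 0 wins $\Omega$. ∎

The bound in Lemma 7(2) depends on $w$, and this cannot be avoided. Take two loops with $(x,w)$-effects $(1,-\varepsilon)$ and $(-1,0)$, joined in both directions by edges with effect $(0,1)$. Player 0 then needs a box of size about $1/\varepsilon$. This is why infinitesimal prices are needed.

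Call a family $(\Omega_i)$ *uniform* if, whenever $v\in(\langle x\rangle\Omega_i)(H)$ for all $i$, a single $N$ works for all $i$.

**Lemma 8.** *If $(\Omega_i)$ is uniform, then $\langle x\rangle\bigwedge_i\Omega_i\equiv\bigwedge_{s\in\{-1,0,1\}}[sx]\bigwedge_i\langle x\rangle\Omega_i$.*

*Proof.* Let $S$ be the winning region of the left-hand side. A winning strategy in a box visits only nodes over $S$, and it wins $\Omega_i$ if player 1 names $i$ and never restarts. By Lemma 1(1), $\langle x\rangle\bigwedge_i\Omega_i\sqsubseteq\bigwedge_i\langle x\rangle\Omega_i$. Combining this with Lemma 7(1), for $w=0$ and $\theta=s$, gives $\sqsubseteq$.

Now let $S$ be the winning region of the right-hand side. The case $s=0$ and uniformity give an $N_0$ such that player 0 wins every $\Omega_i$ in $H|_0S$, from all of $S$, keeping $x$ within $N_0$. The cases $s=\pm1$ give maps $h_s:S\to\mathbb R$ such that he wins every $\Omega_i$ in $H[sx,h_s]$ from all of $S$.

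Let $c$ denote the current value of $x$. Whenever player 1 names an index $i$, player 0 lets $s$ be the sign of $c$. As long as $sc>0$, he plays $\Omega_i$ in $H[sx,h_s]$, renewing after each new exit. Once $sc\le0$, he switches to the strategy with bound $N_0$.

At such a switch we have $|c|\le\|x\|$, so $|c|\le N_0+\|x\|$ until the next restart. While he waits to switch, $sc+h_s$ does not increase, even across restarts. Hence $c$ stays within a fixed bound. Each new exit lowers $sc+h_s$ by at least a fixed positive amount. So after the last restart there are only finitely many renewals, and player 0 wins. ∎

**Lemma 9.** *Let $K\supseteq\mathbb R$ be an ordered field with set of infinitesimals $\mathfrak m$. Let $C$ be a proper convex subgroup, let $w\in K^k$, and put*

$$F=\bigwedge_{\theta,\varepsilon\in K}\big[(w+\theta x)/(C+\varepsilon\mathfrak m)\big],\qquad F_0=\bigwedge_{\theta\in K}\big[(w+\theta x)/C\big].$$

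*Then $\langle x\rangle[w/C]\Omega\equiv F^kF_0\langle x\rangle\Omega$.*

*Proof.* Write $w=b_1w_1+\dots+b_qw_q$, with $q\le k$, $w_l\in\mathbb R^k$, $b_l>0$, and $b_{l+1}\in b_l\mathfrak m$. To do so, let $b_1$ be the largest absolute value of an entry of $w$, and let $w_1$ be the real vector infinitely close to $w/b_1$. Then continue with $w-b_1w_1$, which has at least one more zero entry.

Let $b_1,\dots,b_r$ be the $b_l$ that lie outside $C$. The sums of $w/C$ are ordered lexicographically by the sums of $w_1,\dots,w_r$. So a play won by a player in $[w_1]\cdots[w_r]\Omega$ is won by the same player in $[w/C]\Omega$. By determinacy, these protocols are equivalent. For the same reason, $[w/C'][w/C]\Omega\equiv[w/C]\Omega$ for every proper convex subgroup $C'\supseteq C$.

Put $\Theta_l=\langle x\rangle[w_{l+1}]\cdots[w_r]\Omega$. Then $\Theta_0$ is equivalent to the left-hand side, $\Theta_r=\langle x\rangle\Omega$, and Lemma 7(2) gives

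$$\Theta_{l-1}\equiv\bigwedge_{t\in\mathbb R}[w_l+tx]\,\Theta_l.\tag{1}$$

Apply Lemma 7(1) to the weights $w/(C+\varepsilon\mathfrak m)$ and the protocol $[w/C]\Omega$. All the resulting certificates have domain $\Theta_0(H)$, so $\Theta_0\sqsubseteq F\Theta_0$. Applied to $w/C$ and $\Omega$, the same lemma gives $\Theta_0\sqsubseteq F_0\Theta_r$. Hence $\Theta_0\sqsubseteq F^kF_0\Theta_r$.

For the converse, we prove the following by downward induction on $l\le r$. If $t_1,\dots,t_l$ are reals such that each $w_i+t_ix$, for $i\le l$, vanishes on all live cycles of $H$, then

$$(F^{k-l}F_0\Theta_r)(H)\subseteq\Theta_l(H).$$

For $l=r$, player 1 can name $\theta=\sum_{i\le r}b_it_i$ and $\varepsilon=0$ in every factor. All these layers then vanish on live cycles and can be dropped.

To pass from $l$ to $l-1$, take any real $t_l$. In the first factor $F$, consider the index $\theta=\sum_{i\le l}b_it_i$, $\varepsilon=b_l$. We have $C+b_l\mathfrak m=b_l\mathfrak m$. Modulo this subgroup, $w+\theta x$ agrees with $b_l(w_l+t_lx)$ on all live cycles. So this layer acts as $[w_l+t_lx]$ on $H$ and its markings. By Lemma 1(2), the rest of the protocol matters only on markings where $w_l+t_lx$ also vanishes on live cycles, and there the induction hypothesis applies. Now (1) and Lemma 1(1) give the claim for $l-1$. The case $l=0$ completes the proof. ∎

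*Proof of Lemma 2.* We use induction on $m$. For $m=0$, take $E=[-\mathbf 1]$ or $E=[\mathbf 1]$.

Let $m>0$, and suppose first that $W$ is false when all counters are unbounded. By induction, $W_j\equiv E_j\bot$ over $K_{m-1}$. By Lemma 1, for each fixed arena and node, the winner of any subprotocol is given by a first-order formula in its parameters. Since $K_m$ without $\mathfrak m_m$ is an elementary extension of $K_{m-1}$, we still have $W_j\equiv E_j\bot$ when the variables range over $K_m$.

Over $K_m$, every choice in $E_j\bot$ is uniform. This is clear for finite choices. For a choice over the field, the indices for which a given $N$ works form a set that is definable without $\mathfrak m_m$. These sets increase with $N$, so saturation applies.

We have $\langle x_j\rangle\bot\equiv\bot$, because an exit that can be forced can be forced within $|V|$ steps. Working outward from $\bot$, Lemmas 6(1), 8, and 9, with $\mathfrak m=\mathfrak m_m$, give $\langle x_j\rangle W_j\equiv E_j'\bot$. Here $E'_j$ is obtained from $E_j$ by inserting the factor $\bigwedge_s[sx_j]$ before each choice of player 1, and by replacing each original layer with its $F^kF_0$. This adds at most one to the nesting depth and multiplies the size by $O(k)$. By Lemma 6(2), we can take $E=\bigvee_jE_j'$.

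If $W$ is true when all counters are unbounded, we exchange the roles of the players. We replace $\bot$ by the equivalent $[\mathbf 1]\top$ before the construction, and $\top$ by $[-\mathbf 1]\bot$ after it. In total, the nesting depth is at most $2m$ and the number of layers is $(2km)^{O(m)}$. All coefficient vectors are among $0$, $\pm\mathbf 1$, and $\pm x_j$. ∎

## 4 The Nested Frequency Problem

For frequency goals, real prices and a single layer suffice. Fix a nested frequency goal $x_1,\dots,x_m$, scaled so that $\|x_j\|\le1$. For $w\in\mathbb R^k$, put $\Omega_0(w)=[w]\top$ and

$$\Omega_j(w)=\begin{cases}\bigwedge_{\theta\in\mathbb R}\Omega_{j-1}(w+\theta x_j)&\text{if player 0 owns }x_j,\\[2pt]\bigvee_{\theta\in\mathbb R}\Omega_{j-1}(w+\theta x_j)&\text{if player 1 owns }x_j.\end{cases}$$

For a finite path $\rho$, let $D_i(\rho)$ be one plus the largest value of $|x_l|$ on a prefix of $\rho$, over the counters $x_l$ of player 1 with $l<i$. If there are no such counters, put $D_i(\rho)=1$.

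**Lemma 10.** *For each arena $H$ and each $j\le m$ there are constants $\kappa_\varepsilon$, for $\varepsilon>0$, with the following property. Whenever player 0 wins $\Omega_j(w)$ from $v$, he has a strategy from $v$ that avoids 1-exits and such that every consistent live path $\rho$ of length $n$ satisfies, for all $\varepsilon>0$:*

1. *$|x_i(\rho)|\le\varepsilon n+\kappa_\varepsilon D_i(\rho)$ for each of his counters $x_i$ with $i\le j$;*
2. *$w(\rho)\le(1+\|w\|)\,(\varepsilon n+\kappa_\varepsilon D_{j+1}(\rho))$.*

*The same holds with the players exchanged and $-w(\rho)$ in place of $w(\rho)$.*

The proof is given in Section 4.1.

**Corollary 1.** *The nested frequency goal is determined and equivalent to $\Omega_m(-\mathbf 1)$.*

*Proof.* Let the winner of the protocol follow the strategy of Lemma 10. By item 1, each of his counters is balanced provided that all earlier counters of his opponent are. So the first unbalanced counter, if there is one, is not his. This suffices if he is player 0. If he is player 1, item 2 gives $n\le2(\varepsilon n+\kappa_\varepsilon D_{m+1})$, where $D_{m+1}$ now refers to the counters of player 0. Hence one of those counters is unbalanced. ∎

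**Theorem 4.** *Deciding whether player 0 wins a colored game with a nested frequency goal is AEXP(poly)-complete. For every fixed depth $d\ge1$, it is $\Pi^p_d$-complete. Hardness holds already when all counters are differences of two colors.*

*Proof.* *(Membership.)* After the counters are scaled to integers, $\Omega_m(-\mathbf 1)$ is described by an expression over $\mathbb R$ with $m$ nested choices. So the algorithm of Lemma 3 applies.

For fixed $d$, merge consecutive choices of the same player into a single choice of a vector. This leaves $d$ alternating choices, the outermost belonging to player 1. By Lemma 1(1), the owner of a choice wins it from $v$ iff the following exist: a decreasing chain $V=S_0\supseteq\dots\supseteq S_{|V|}$ with $v\notin S_{|V|}$, and for each $u\in S_t\setminus S_{t+1}$ a price vector with which he wins the remaining protocol from $u$, where leaving $S_t$ counts as his win.

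For $[w]\top$, winning is an existential property for either player. It is witnessed by a certificate and, for player 1, a ranking of the nodes showing that he reaches an exit. Sets and markings can be coded by variables with values 0 and 1. By induction and determinacy, "player 1 wins" is a $\Sigma_d$ sentence of linear real arithmetic of polynomial size. Theorem 2(2) applies.

*(Hardness.)* A formula built from weak linear inequalities by $\wedge$, $\vee$, and real quantifiers defines a finite union of closed polyhedra. Indeed, such unions are preserved by projection, while universal quantification yields a closed semilinear set.

Take a positive sentence. We let its quantifiers range over $\mathbb R$ by writing $\exists\theta\,(-3\le\theta\le3\wedge\varphi)$ and $\forall\theta\,(\theta\le-3\vee\theta\ge3\vee\varphi)$. The second form is correct because $\varphi$ defines a closed set. Next, multiply all constant terms by a new variable $\theta_{m+1}$, add the disjunct $\theta_{m+1}\le0$, and quantify $\theta_{m+1}$ universally at the front. We obtain an equivalent prenex sentence with homogeneous atoms $\sum_ja_j\theta_j\le0$.

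Let $\chi(c)$ be this sentence with $c$ as the right-hand side of every atom. By scaling, all $\chi(c)$ with $c>0$ are equivalent. By monotonicity and closedness in $c$, they are equivalent to $\chi(0)$.

The arena is the syntax tree of the matrix, with player 0 choosing at $\vee$ and player 1 at $\wedge$. From each leaf, a path leads back to the root and adds $a_j$ to each $x_j$. As before, we use two colors per counter and a neutral color, and we pad the paths so that all simple cycles have the same length $\ell$. Player 0 owns $x_j$ iff $\theta_j$ is universal.

Every play reaches the root, so each protocol is won by the same player from all nodes. By Lemma 1(1), $\bigwedge$ and $\bigvee$ therefore act as $\forall$ and $\exists$. Player 0 wins $[w]\top$ iff he can force a leaf whose cycle has weight at most 0. So he wins $\Omega_{m+1}(-\mathbf 1)$ iff $\chi(\ell)$ holds. A sentence with $d$ blocks, the outermost universal, gives a goal of depth $d$. Corollary 1 and Lemma 4 complete the proof. ∎

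### 4.1 Proof of Lemma 10

We use induction on $j$, for all markings of $H$ at once. Note that $D_i(\pi)\le2D_i(\rho)$ whenever $\pi$ is a segment of $\rho$.

For $j=0$, a certificate gives a strategy under which no cycle has positive weight. Hence $w(\rho)\le|V|\,\|w\|$.

*Suppose that player 1 owns $x_j$.* By Lemma 1(1), player 0 can play in at most $|V|$ phases. In each phase he wins some $\Omega_{j-1}(w+\theta x_j)$ in a marking of $H$, and he uses the strategy given by induction. For a fixed marking and node, the set of winning pairs $(w,\theta)$ is definable in linear real arithmetic, so it is semilinear. Therefore $\theta$ can be chosen with $|\theta|=O(1+\|w\|)$. Item 1 follows by summing over the phases. So does item 2, since every phase $\pi$ satisfies

$$w(\pi)\le(w+\theta x_j)(\pi)+2|\theta|\,D_{j+1}(\rho).$$

*Suppose that player 0 owns $x_j$.* Then $D_{j+1}=D_j$. On his winning region $S$, he wins every $\Omega_{j-1}(w+\theta x_j)$ in $H|_0S$. We use Blackwell's steering rule [3] with blocks of adaptive length. Let $\hat w=w/(1+\|w\|)$. For a block that starts at time $t$, put

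$$a=1+\max(0,\hat w(\rho^{\le t})),\qquad b=x_j(\rho^{\le t}),\qquad u=\frac{a\hat w+bx_j}{a+|b|}.$$

In this block, player 0 uses the strategy given by induction for $\theta=b(1+\|w\|)/a$ in $H|_0S$. Let $\kappa'_\varepsilon$ be the constants from the induction hypothesis. Since $1+\|w+\theta x_j\|\le(1+\|w\|)(a+|b|)/a$, every prefix $\pi$ of the block satisfies

$$u(\pi)\le\varepsilon|\pi|+\kappa'_\varepsilon D_j(\pi),\qquad|x_i(\pi)|\le\varepsilon|\pi|+\kappa'_\varepsilon D_i(\pi),\tag{2}$$

where $x_i$ ranges over his counters with $i<j$. The block ends at the first length $L\ge1$ at which $u(\pi)$ and all these $|x_i(\pi)|$ are at most $L^2/(t+1)$. This happens by $L=t+1$ at the latest.

Fix a path $\rho$ of length $n$ and an $\varepsilon\in(0,1)$. We first bound $|x_i(\rho)|$ for $i<j$. Blocks that start before time $\varepsilon n$ have total length at most $2\varepsilon n+1$. A later complete block of length $L\le\varepsilon^2n$ contributes at most $L^2/(\varepsilon n)\le\varepsilon L$. There are at most $\varepsilon^{-2}+1$ other blocks, and (2) applies to them. Thus

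$$|x_i(\rho)|\le3\varepsilon n+1+2(\varepsilon^{-2}+1)\,\kappa'_\varepsilon D_i(\rho).$$

It remains to bound $\hat w(\rho)$ and $|x_j(\rho)|$. Choose $\delta\in(0,\varepsilon]$ with $4\kappa'_{\varepsilon/2}\,\delta\le\varepsilon^2$. If $D_j(\rho)>\delta n$, both quantities are at most $n\le D_j(\rho)/\delta$.

Otherwise $n\ge1/\delta$, so $L_0=\lceil\varepsilon n\rceil\le2\varepsilon n$. If a block reaches length $L_0$ inside $\rho$, then (2) with $\varepsilon/2$ bounds all the monitored quantities by

$$\tfrac\varepsilon2L_0+2\kappa'_{\varepsilon/2}\,\delta n\ \le\ \varepsilon L_0\ \le\ L_0^2/(t+1),$$

so the block ends. Hence all blocks in $\rho$ have length at most $L_0$.

Let $\Phi=\max(0,\hat w)^2+x_j^2$, evaluated on prefixes of $\rho$. Since $a+|b|\le2(t+1)$, a complete block $\pi$ of length $L$ increases $\Phi$ by at most

$$2(a+|b|)\,u(\pi)+2L+2L^2\le8L^2.$$

So $\Phi\le8L_0n$ at the end of the last complete block. It follows that $\hat w(\rho)$ and $|x_j(\rho)|$ are at most $(4\sqrt\varepsilon+2\varepsilon)n$. The strategy does not depend on $\varepsilon$, so both items follow by renaming $\varepsilon$. The proof for player 1 is symmetric. ∎

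## 5 Conclusions

Quantitative fairness games remain decidable when guarantees are made conditional in either of the two ways studied here, and their complexity is exactly that of real addition. For bounded differences this holds for all Boolean combinations. For rational frequencies it holds for nested goals, where each alternation between assumptions and guarantees adds one level of the polynomial hierarchy.

Our proofs do not cover arbitrary Boolean combinations of frequency requirements, or goals that mix the two kinds of atoms. The lower bounds also use an unbounded number of colors and counters, and the exact complexity for a fixed goal remains to be determined.
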